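# Multiclass Certification in Gaussian Randomized Smoothing Needs No Bonferroni Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius certified by Gaussian randomized smoothing depends on the probabilities of the top class and of the runner-up. Existing procedures either ignore the runner-up or divide the failure probability $\alpha$ among two or more confidence bounds. We prove that the division is unnecessary. If both Clopper–Pearson bounds are computed at the full level $\alpha$, the resulting radius is still wrong with probability at most $\alpha$. This holds for every sample size, every number of classes and every $\alpha\le10^{-3}$, which includes the standard choice. The certificate is never smaller than the usual binary one, and it is larger than the Bonferroni-corrected multiclass ones. The statement is not true of smoothing in general: for suitable discrete noise, the same recipe fails with probability approaching $2\alpha-\alpha^2$. The proof compares a binomial tail probability with the wealth in a fair betting game.

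## 1 Introduction

**Certified robustness:** Randomized smoothing classifies many noisy copies of an input and returns the most likely label. For Gaussian noise, Cohen et al. (2019) showed that this prediction is constant on a ball whose radius is determined by the two largest class probabilities $p_A$ and $p_B$. Both are unknown, so they are replaced by confidence bounds. The certificate may then be wrong with a small probability, conventionally $\alpha=0.001$.

**The price of the runner-up:** *Binary* certification spends all of $\alpha$ on $p_A$ and uses $p_B\le1-p_A$. *Multiclass* certification also estimates $p_B$. Voráček (2024, Appendix B) advocates the latter, reports an increase of the average radius from $0.50$ to $0.61$ on CIFAR-10, and compares ways of dividing $\alpha$ between the two bounds. Because of this division, neither method dominates the other. On a unanimous sample, for instance, the binary radius is larger.

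We ask whether the budget has to be divided at all. Division makes both bounds correct simultaneously, but we only need the radius to be correct. When one bound is too optimistic, the other usually has slack. We show that this slack is sufficient at every sample size.

**Contributions:**

- We prove that the multiclass certificate is valid with an undivided budget (Theorem 2.3).
- We deduce a sequential version (Corollary 2.5), and we show that on samples with two labels no deterministic monotone certificate is larger (Proposition 2.4).
- We show that the theorem fails for some other smoothing distributions and for independently randomized Clopper–Pearson bounds (Appendix A).

**Notation:** $\mathcal B(n,t)$ is a binomial random variable and $Q_j(t)=\mathbb P(\mathcal B(n,t)\le j)$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $z_+=\max\{z,0\}$.

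### 1.1 Paper organization

Section 2 states the results and reduces the main theorem to a deterministic inequality. Section 3 compares the certificate with earlier ones. The appendices contain the examples and the remaining proofs.

## 2 Randomized Smoothing

Let $F:\mathbb R^d\to\mathcal Y$ be a classifier with finitely many labels. Fix an input $x$ and put $p_y=\mathbb P(F(x+\varepsilon)=y)$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$. As in the standard protocol, a candidate class $A$ is chosen from an independent pilot sample, so we treat it as fixed. It need not be the most probable class. Let $B$ be a most probable class other than $A$, and put

$$R=\frac\sigma2\left(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\right).$$

If $R>0$, the smoothed classifier outputs $A$ at every $x'$ with $\|x-x'\|_2<R$ (Cohen et al., 2019, Theorem 1). We observe the label counts $(N_y)$ of $n$ independent noisy copies of $x$.

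**Definition 2.1 (Valid certificate).** A function $R'$ of the counts is *valid at level $\alpha$* if $\mathbb P(R'>R_+)\le\alpha$ for all class probabilities. A value $R'\le0$ means abstention.

### 2.1 Confidence Intervals

**Definition 2.2 (Clopper–Pearson limits).** For $0\le j<n$, let $U_j$ solve $Q_j(U_j)=\alpha$, and let $U_n=1$.

The binary certificate is $\hat R_{\rm bin}=\sigma\Phi^{-1}(1-U_{n-N_A})$. With $N_*=\max_{y\ne A}N_y$, we propose

$$\hat R=\frac\sigma2\left(\Phi^{-1}(1-U_{n-N_A})-\Phi^{-1}(U_{N_*})\right).$$

Both limits are taken at level $\alpha$. Since $N_*\le n-N_A$, we always have $\hat R\ge\hat R_{\rm bin}$. The inequality is strict when the sample contains $A$ and at least two other labels.

**Theorem 2.3.** *For every $n\ge1$, every number of classes and every $0<\alpha\le10^{-3}$, the certificate $\hat R$ is valid at level $\alpha$.*

**Intuition:** When all counts are large, each of the two terms of $\hat R$ is nearly normal and carries a safety margin of $\Phi^{-1}(1-\alpha)$ standard deviations. The margins add, while the standard deviation of a sum is at most the sum of the standard deviations. This is not a proof. The runner-up count is often tiny even when $n=10^5$, and approximation errors cannot be absorbed, because with two classes the failure probability comes arbitrarily close to $\alpha$.

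The two-class case also limits further improvement.

**Proposition 2.4.** *Let $R'$ be a deterministic certificate valid at level $\alpha$. Suppose that on samples containing only $A$ and one other given label, $R'$ is nondecreasing in $N_A$. Then $R'\le\hat R_+$ on those samples.*

The proof, in Appendix B, is the usual optimality argument for Clopper–Pearson limits.

### 2.2 Confidence Sequences

Since Theorem 2.3 covers arbitrarily small levels, it combines with the union-bound construction of Voráček (2024).

**Corollary 2.5.** *Fix sample sizes $n_1<n_2<\cdots$ and positive levels with $\sum_i\alpha_i\le\alpha\le10^{-3}$. Let $\hat R_i$ be the certificate computed from the first $n_i$ samples at level $\alpha_i$. Then $\mathbb P(\exists i:\hat R_i>R_+)\le\alpha$.*

This follows by summing over $i$. On every run, the sequence reaches any target radius no later than the binary sequence with the same schedule and deterministic limits.

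### 2.3 Validity based on betting

**Reduction to two counts:** Put $u=p_B$, $v=1-p_A$, $J=N_B$ and $K=n-N_A$. Since $N_*\ge J$,

$$\hat R\le-\frac\sigma2\left(\Phi^{-1}(U_J)+\Phi^{-1}(U_K)\right),\qquad R=-\frac\sigma2\left(\Phi^{-1}(u)+\Phi^{-1}(v)\right).$$

If $u=0$, then $R=\infty$ and there is nothing to prove. Otherwise, realize $J$ and $K$ as the numbers of $n$ independent uniform points below $u$ and below $v$. If $u+v>1$, replace $u$ by $u'=\min\{u,1/2\}$ and $v$ by $1-u'$. Neither count increases, and $R_+=0$ is unchanged.

We may therefore assume $0<u\le v\le1-u$. It suffices to prove $\mathbb P((J,K)\in D)\le\alpha$, where

$$D=\left\{(j,k):0\le j\le k<n,\ \ \Phi^{-1}(U_j)+\Phi^{-1}(U_k)<\Phi^{-1}(u)+\Phi^{-1}(v)\right\}.$$

**Betting game:** Reveal the samples not labelled $B$ one at a time. Each is labelled $A$ with probability $(1-v)/(1-u)$. For a parameter $\rho\in(0,1)$, multiply the wealth by $\frac{1-\rho v}{1-v}\cdot\frac{1-u}{1-\rho u}$ if the label is $A$, and by $\rho\,\frac{1-u}{1-\rho u}$ otherwise. The game is fair, since the mean factor is

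$$\frac{(1-\rho v)+\rho(v-u)}{1-\rho u}=1.$$

Starting from $1$, the wealth after $n-j$ rounds, of which $n-k$ show $A$, is

$$W(j,k)=\rho^{k-j}\left(\frac{1-\rho v}{1-v}\right)^{n-k}\left(\frac{1-u}{1-\rho u}\right)^{n-j}.$$

**Proposition 2.6.** *Let $\alpha\le10^{-3}$ and $0<u\le v\le1-u$. There exist $\rho\in(0,1)$ and $g\ge0$ such that*

$$Q_j(u)\le\alpha\,\frac{g+W(j,k)}{1+g}\qquad\text{for all }(j,k)\in D.$$

The proof is in Appendices C and D. The game depends on the unknown $u,v$ and is used only in the analysis.

*Proof of Theorem 2.3.* Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $(v-u)/(1-u)$, independent of $J\sim\mathcal B(n,u)$. Put $K(j)=j+\sum_{i\le n-j}\xi_i$. Then $(J,K(J))$ has the law of $(J,K)$.

The function $K(j)$ is nondecreasing, so $\{j:(j,K(j))\in D\}=\{0,\dots,T\}$ for some $T\ge-1$ determined by $\xi$. If $T\ge0$, then $n-T$ is the first round $i$ with $(n-i,K(n-i))\in D$. The process $W(n-i,K(n-i))$, $0\le i\le n$, is a nonnegative martingale starting at $1$. Optional stopping gives $\mathbb E[W(T,K(T));T\ge0]\le1$. Since $J$ and $T$ are independent,

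$$\mathbb P((J,K)\in D)=\mathbb E[Q_T(u);T\ge0]\le\frac{\alpha}{1+g}\,\mathbb E[g+W(T,K(T));T\ge0]\le\alpha.\qquad\square$$

## 3 Comparison

Dividing the budget strictly widens the bounds, so it reduces the radius whenever a certificate is issued. Table 1 expresses this loss in samples for $c$ equal shares.

- On a unanimous sample, the radius is $\sigma\Phi^{-1}((\alpha/c)^{1/n})$. Matching $\hat R$ takes $\log(c/\alpha)/\log(1/\alpha)$ times as many samples.
- For large counts, matching the safety margin takes asymptotically $(\Phi^{-1}(\alpha/c)/\Phi^{-1}(\alpha))^2$ times as many.

| Division of $\alpha=0.001$ | $c$ | Unanimous sample | Large counts |
|---|---|---|---|
| None (Theorem 2.3) | 1 | 1 | 1 |
| Top class and runner-up | 2 | 1.10 | 1.13 |
| Groups of classes | 3–5 | 1.16–1.23 | 1.21–1.31 |
| All ImageNet classes | 1000 | 2.00 | 2.37 |

*Table 1: Relative sample cost of dividing the budget. The entries come from the formulas above, not from experiments.*

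### 3.1 Related work

**Multiclass certificates:** Jia et al. (2020) divide $\alpha$ among all classes, and Voráček (2024) divides it in two. Delattre et al. (2025) object to the two-way division when both classes are read off the certification sample. They group the classes using a pilot sample, typically obtaining three to five shares. Khilji et al. (2026) use halves and thirds. We know of no earlier validity result for an undivided budget. Park et al. (2026) study the separate question of reusing the pilot sample. Our theorem requires $A$ to be independent of the certification sample.

**Combining exact limits:** The closest statistical relative of $\hat R$ is the auditing bound of Stringer (1963), a weighted average of Clopper–Pearson limits at a common level. Its conservativeness was studied by Bickel (1992) and Pap and van Zuijlen (1996), and the intuition in Subsection 2.1 is of the same kind. Fay et al. (2015) combine exact limits from two independent samples. Vlassis and Thomas (2026) prove finite-sample validity of Gaffke's test, which gives bounds for linear functions of multinomial probabilities.

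The Gaussian radius cannot be reduced to the linear case by a tangent line. For $r>0$, the set of pairs $(u,v)$ with radius at most $r$ is strictly convex, so the region of false certificates is larger than the tangent half-plane.

**Tools:** The wealth is a likelihood-ratio martingale in the sense of Wald (1947). We take the use of signed roots of the Kullback–Leibler divergence from Alfers and Dinges (1984) and Zubkov and Serov (2013). The monotonicity of $h_j$ in Lemma C.2 is an instance of the dispersive order of Lewis and Thompson (1981). The facts about Mills' ratio in Lemma D.3 are classical (Sampford, 1953). We include proofs of what we use.

## 4 Conclusion

For Gaussian smoothing, estimating the runner-up costs no failure probability. The certificate $\hat R$ can therefore replace the standard binary certificate without losing radius on any sample.

The threshold $10^{-3}$ comes from the constants in Appendix D, and we do not claim that it is the largest possible. The proof uses only properties (i) and (ii) in the proof of Lemma D.3, so the inequality also holds with the logistic distribution function in place of $\Phi$. It does not cover uniform noise, or two randomized limits sharing one auxiliary variable.

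## A Deferred examples

**Example A.1 (Discrete noise can require the division).** Let the smoothing distributions at $x$ and at a perturbed input $x'$ have a likelihood ratio that is constant on each of three regions. Give the regions probabilities $(\epsilon^2,\epsilon-\epsilon^2,1-\epsilon)$ at $x$ and $(1/3,1/3,1/3)$ at $x'$. Label the first region $B$ and the third $A$. Divide the second among classes of probability below $\epsilon^2/2$ at $x$. Then $A$ and $B$ tie at $x'$.

The Neyman–Pearson certificate with undivided budget asserts that $A$ wins strictly at $x'$ when $\beta(U_{N_*})+\beta(U_{n-N_A})<1$. Here $\beta$ linearly interpolates $(0,0)$, $(\epsilon^2,1/3)$, $(\epsilon,2/3)$ and $(1,1)$.

As $n\to\infty$, the standardized errors of the two limits converge to jointly normal variables $Z_1,Z_2$ with mean $\Phi^{-1}(1-\alpha)$, unit variance and correlation $O(\sqrt\epsilon)$. In the limit of the sum above, the weight of $Z_1$ has order $\epsilon^{-1}$ when $Z_1<0$ and order $1$ otherwise. The corresponding orders for $Z_2$ are $\epsilon^{-1/2}$ and $\epsilon^{1/2}$. As $\epsilon\to0$, a negative value of either variable outweighs a positive value of the other. The probability of a false certificate therefore tends to $2\alpha-\alpha^2$.

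**Example A.2 (Independently randomized limits require it too).** Take Gaussian noise and two classes, fix $n$, and let $p_B\downarrow0$. The sample is unanimous with probability tending to one. With an auxiliary uniform variable $V$, the randomized upper limit for $p_B$ of Voráček (2024) is then $\sup\{t:V(1-t)^n>\alpha\}$. This equals $0$ when $V\le\alpha$, with the convention $\sup\emptyset=0$. Likewise, the lower limit for $p_A$ equals $1$ when its own auxiliary variable is at most $\alpha$. Either event gives an infinite radius, so the limiting failure probability is at least $2\alpha-\alpha^2$.

## B Proof of Proposition 2.4

On the sample with $N_A=n-k$ and $k$ copies of the other label, $\hat R=\sigma\Phi^{-1}(1-U_k)$. Suppose $R'=r>\hat R_+$ there. Give the other label probability $p_B=1-p_A$ slightly below $U_k$. Then $R_+<r$, and monotonicity gives $\mathbb P(R'\ge r)\ge Q_k(p_B)>\alpha$. This contradicts validity. $\square$

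## C Properties of Clopper–Pearson limits

Put $L=\log(1/\alpha)\ge6.9$, $m=n+1$ and $\mu_j=(j+1)/m$ for $0\le j<n$. For $t\in(0,1)$ we use the coordinates

$$o=\frac t{1-t},\qquad\ell=\log o,\qquad\tau=-\log(1-t),\qquad\vartheta=\arcsin\sqrt t.$$

They satisfy $dt=t(1-t)\,d\ell$, $d\tau=t\,d\ell$ and $2\,d\vartheta=\sqrt{t(1-t)}\,d\ell$. Subscripts denote evaluation, as in $\tau_u=\tau(u)$ and $\tau_j=\tau(U_j)$. Integrals are oriented, and limits of integrals against $d\ell$ are written in the variable $t$. The ratio $t/\tau$ is decreasing and exceeds $0.72$ for $t\le1/2$.

Define

$$\mathrm{KL}(\mu,t)=m\left[\mu\log\frac\mu t+(1-\mu)\log\frac{1-\mu}{1-t}\right],$$

$$\Lambda_j=-\log Q_j,\qquad H_j=\frac{d\Lambda_j}{d\ell},\qquad b_j(t)=\frac{d\,\mathrm{KL}(\mu_j,t)}{d\ell}=m(t-\mu_j).$$

The function $Q_j$ is the survival function of the $\mathrm{Beta}(j+1,n-j)$ law. Its density in the coordinate $\ell$ is proportional to $e^{-\mathrm{KL}(\mu_j,t)}$.

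**Lemma C.1.** *The function $\Lambda_j$ is convex in $\tau$, and*

$$0\le H_j-b_j\le\min\left\{\frac{H_j}{\Lambda_j},\ \frac{mt(1-t)}{H_j}\right\}.$$

*Proof.* Differentiating $Q_j$ gives

$$\frac{d\Lambda_j}{d\tau}=\frac{H_j}t=\frac{(n-j)\binom nj}{\sum_{i=0}^j\binom n{j-i}e^{-i\ell}}.$$

This is nondecreasing, which proves convexity. It also shows that $\log H_j$ is increasing and concave in $\ell$, because $\log t$ is concave and the denominator is log-convex.

Let primes denote $d/d\ell$. Since $H_j$ is a density divided by its survival function, $(\log H_j)'=H_j-b_j$. Hence $H_j-b_j$ is positive and nonincreasing, and $H_j(H_j-b_j)=H_j'\le b_j'=mt(1-t)$. Finally, bounding $\log H_j$ by its tangent gives $\Lambda_j=\int_0^tH_j\,d\ell\le H_j/(H_j-b_j)$. $\square$

At the limits themselves, put

$$h_j=\frac{H_j(U_j)}{U_j},\qquad\eta_j=\frac{b_j(U_j)}{U_j}=m-\frac{j+1}{U_j},\qquad\zeta_j=\eta_j\sqrt{\frac{o_j}m},\qquad I_j=\mathrm{KL}(\mu_j,U_j).$$

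**Lemma C.2.**

(a) *$h_j\tau_j\ge L$ and $(1-1/L)h_j\le\eta_j\le h_j$.*

(b) *$I_j$ and $\zeta_j$ are nondecreasing in $j$, and $\zeta_0\ge2.24$.*

(c) *$h_j$ and $\eta_j$ are nonincreasing in $j$.*

*Proof.* (a) Apply Lemma C.1, using $\Lambda_j(0)=0$ and $\Lambda_j(U_j)=L$. In particular, $U_j>\mu_j$.

(b) Let $t=t(\mu,z)$ solve $\operatorname{sgn}(t-\mu)\sqrt{2\,\mathrm{KL}(\mu,t)}=z$. Under the $\mathrm{Beta}(j+1,n-j)$ law, the signed root $z$ with $\mu=\mu_j$ has density proportional to $e^{-z^2/2}z/(t(\mu_j,z)-\mu_j)$. Its upper $\alpha$-quantile is $\sqrt{2I_j}$.

Fix $z\neq0$ and put $\theta=\ell(t)-\ell(\mu)$. Then $\partial_\mu t=t(1-t)\theta/(t-\mu)$. With $y=\mu+r(t-\mu)$, it follows that

$$\partial_\mu\log|t-\mu|=\frac{t(1-t)\theta-(t-\mu)}{(t-\mu)^2}=\int_0^1(1-r)\left(\frac{1-t}y-\frac t{1-y}\right)dr.$$

The right side decreases in $t$, hence in $z$. So the ratio of the densities of $z$ for $j+1$ and $j$ increases in $z$. This implies stochastic order, and thus $I_{j+1}\ge I_j$.

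Next, $\zeta_j=\zeta(\mu_j,U_j)$, where $\zeta(\mu,t)=\sqrt m\,(t-\mu)/\sqrt{t(1-t)}$ increases in $t$. Put $a=t(1-\mu)$ and $a'=\mu(1-t)$. Along a curve of fixed $z>0$,

$$(t-\mu)^2\,\partial_\mu\log\zeta=\frac{a+a'}2\log\frac a{a'}-(a-a')\ge0,$$

because the arithmetic mean dominates the logarithmic mean. Together with $I_{j+1}\ge I_j$, this gives $\zeta_{j+1}\ge\zeta_j$.

Finally, $h_0=n$ and $o_0=e^{L/n}-1\ge Lm/n^2$. Thus $\zeta_0\ge(1-1/L)\sqrt L\ge2.24$.

(c) Let $1\le i<n$, $P_i(t)=\mathbb P(\mathcal B(n,t)=i)$ and $\psi_i=-dQ_i/d\tau=(n-i)P_i$. Here primes denote $d/d\tau$. The identity $Q_{i-1}=Q_i-\psi_i/(n-i)$ gives

$$\int_{\tau_{i-1}}^{\tau_i}\psi_i\,d\tau=\frac{\psi_i(\tau_{i-1})}{n-i},\qquad\psi_{i-1}=\psi_i+\frac{\psi_i'}{n-i}.$$

Since $\psi_i'/\psi_i$ is decreasing, the first identity implies $\psi_i(\tau_i)-\psi_i(\tau_{i-1})\le\psi_i'(\tau_{i-1})/(n-i)$. By the second, $\alpha h_i=\psi_i(\tau_i)\le\psi_{i-1}(\tau_{i-1})=\alpha h_{i-1}$.

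For $\eta$, note first that $U_{i-1}\ge\mu_i$. Otherwise $t=U_{i-1}$ would lie in $[1/m,n/m]$, and we would have $1>b_{i-1}(t)=\zeta_{i-1}\sqrt{mt(1-t)}\ge2.24/\sqrt2$. Hence $tP_i(t)$ decreases on $[U_{i-1},U_i]$. Using $-dQ_{i-1}/dt=iP_i/t$,

$$P_i(U_i)=\int_{U_{i-1}}^{U_i}\frac{iP_i(t)}t\,dt\ge iP_i(U_i)\left(\frac{U_i}{U_{i-1}}-1\right).$$

So $(i+1)/U_i\ge i/U_{i-1}$, that is, $\eta_i\le\eta_{i-1}$. $\square$

**Interpolation:** Extend $h$ and $\eta$ to functions on $(0,1)$ by making their logarithms linear in $\ell$ between consecutive $U_j$ and constant outside $[U_0,U_{n-1}]$. Put $\zeta=\eta\sqrt{o/m}$. Lemma C.2 and the concavity of $\log\tau$ in $\ell$ give

$$h,\eta\text{ are nonincreasing},\qquad\zeta\text{ is nondecreasing},\qquad0.855\le\eta/h\le1,\tag{1}$$

$$h\tau\ge6.9\quad\text{and}\quad\zeta\ge2.24\qquad\text{for }t\ge U_0.\tag{2}$$

If $U_0\le1/2$, then $mU_0\ge LU_0/\tau_0\ge4.96$. Consequently,

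$$m(1-t)\ge4.96\quad\text{and}\quad\eta t=\zeta\sqrt{mt(1-t)}\ge3.5\qquad\text{for }U_0\le t\le1-U_0.\tag{3}$$

## D Proof of Proposition 2.6

Choose $\rho=1-\eta_v/m$ and fix $(j,k)\in D$. Then $u\le1/2$ and $U_j+U_k<1$, so $U_0\le U_k<1-U_0$. Put

$$X=\log\frac{Q_j(u)}\alpha=\int_u^{U_j}H_j\,d\ell,\qquad s=h_u(\tau_j-\tau_u),\qquad M=\int_u^{U_j}\big(H_j-(b_j)_+\big)\,d\ell.$$

Convexity of $\Lambda_j$ and monotonicity of $h$ give $X\le h_j(\tau_j-\tau_u)\le s$, whatever the sign of $s$.

Write $W(j,k)=G_v(k)/G_u(j)$, where $G_t(i)=\rho^{i+1}\big(\frac{1-\rho t}{1-t}\big)^{n-i}$, and put $Y=\log G_v(k)-I_k$. We have

$$\log G_u(j)=\int_{\rho u}^ub_j\,d\ell\le\int_0^u(b_j)_+\,d\ell=I_j-X+M.$$

Since $I_k\ge I_j$, it follows that $W(j,k)\ge e^{X+Y-M}$. The proposition asks for $W(j,k)\ge e^X\big(1+g(1-e^{-X})\big)$. It therefore suffices to find $g\ge0$, independent of $(j,k)$, such that

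$$e^{Y-M}\ge1+g(1-e^{-s}).\tag{4}$$

We bound the gain $Y$, bound the loss $M$, and then relate them through the shape of $D$. The bounds involve

$$\omega=\eta_v\frac{v-U_k}{1-v},\qquad\delta=2\sqrt m\,(\vartheta_j-\vartheta_u),\qquad\kappa=\frac{\eta_u}{h_u},\qquad f_c(z)=c\log\left(1+\frac zc\right).$$

### D.1 The gain

**Lemma D.1.** *If $\omega\ge0$, then $Y\ge f_{3.6}(\omega)$, and $Y\ge f_{6.5}(\omega)$ when also $k\ge1$. If $-1.21\le\omega<0$, then $Y\ge f_{1.5}(\omega)$.*

*Proof.* Write $t=U_k$, $a=k+1$, $N=n-k$ and $\Delta=t(\eta_k-\eta_v)$. Then

$$N=m(1-t)+\eta_kt,\qquad m\rho t=a+\Delta,\qquad\omega=\eta_vt\,(o_v/o_k-1).$$

By (3), the integer $N$ is at least $9$. Substituting into the definition of $Y$,

$$Y=a\log\frac{m\rho t}a+N\log\frac{m(1-\rho v)(1-t)}{N(1-v)}=f_a(\Delta)+f_N(\omega-\Delta).$$

If $\omega=0$, then $Y=0$. Otherwise put $\nu=\Delta/\omega$. By (1), $\eta_k/\eta_v$ lies between $1$ and $\sqrt{o_v/o_k}$. Hence $0\le\nu\le1/(1+\sqrt{o_v/o_k})$, and

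$$Y=\int_0^\omega\left(\frac\nu{1+\nu z/a}+\frac{1-\nu}{1+(1-\nu)z/N}\right)dz.$$

If $\omega>0$, then $\nu\le1/2$. Jensen's inequality gives $Y\ge f_c(\omega)$ with $1/c=\nu^2/a+(1-\nu)^2/N$. Checking the endpoints $\nu=0,1/2$ shows that $1/c\le10/36$, and that $1/c\le11/72<1/6.5$ if $a\ge2$.

If $\omega<0$, then $U_k>v$, which forces $U_j<u$. So (3) applies at $v$, and $1.21\ge|\omega|\ge3.5(1-o_v/o_k)$. Thus $o_v/o_k\ge1/4$ and $\nu\le2/3$. For $\omega\le z\le0$, the integrand is then at most $1/(1+z/1.5)$, which gives the last claim. $\square$

### D.2 The loss

**Lemma D.2.**

(a) *Let $u\ge U_0$. Then $M\le(1-\kappa)s+c\kappa s^2$, with $c=0.15$ for $s\ge0$ and $c=0.2$ for $-0.88\le s\le0$.*

(b) *If $0\le s<6.9$, then $M\le-\log(1-s/6.9)$.*

(c) *If $s\ge0$, then $M\le\delta$. If also $\delta\ge1$, then $M\le1+2\log\frac{1+\delta}2$.*

*Proof.* (a) We have $M\le s-\int_u^{U_j}b_j\,d\ell$. For $s<0$, this uses that $b_j>0$ on $[U_j,u]$. Put $\bar\tau=\tau_j-\tau_u$, $\bar\ell=\ell_j-\ell_u$ and $\chi=\max\{1,o_u/o_j\}$. From $b_j(t)=mt-(m-\eta_j)U_j$,

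$$\int_u^{U_j}b_j\,d\ell=\eta_u\bar\tau-(\eta_u-\eta_j)U_j\bar\ell-(m-\eta_u)\int_{\tau_u}^{\tau_j}\frac{U_j-t}t\,d\tau.$$

The first term is $\kappa s$.

For the second, (1) gives $(\eta_u-\eta_j)\bar\ell\le\chi\eta_u\bar\ell^{\,2}/2$. Log-concavity of $t$ in $\ell$ gives $|\bar\tau|\ge|\bar\ell|\sqrt{uU_j}$. So $(\eta_u-\eta_j)U_j\bar\ell\le\chi\eta_u\bar\tau^2/(2u)$.

For the third, $|U_j-t|/t\le\chi|\tau_j-\tau|/o_u$ on the range of integration. So the integral is at most $\chi\bar\tau^2/(2o_u)$.

Since $1/u-1/o_u=1$, these bounds give

$$M-(1-\kappa)s\le\frac{\chi\bar\tau^2}2\left(\eta_u+\frac m{o_u}\right)=\frac{\chi s^2}2\left(\frac\kappa{h_u}+\frac{\kappa^2}{\zeta_u^2}\right)\le0.15\,\chi\kappa s^2.$$

The last step uses $h_u\ge6.9/\log2$ and $\zeta_u\ge2.24$, both from (2). If $s\ge0$, then $\chi=1$. If $-0.88\le s<0$, then (2) gives $\tau_j\ge0.87\tau_u$. Since $d\ell\le d\log\tau/0.72$ for $t\le1/2$, we get $\chi\le0.87^{-1/0.72}<4/3$.

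(b) Lemma C.1 gives $M\le\int d\Lambda_j/\Lambda_j=\log\frac L{L-X}$. Now use $X\le s$ and $L\ge6.9$.

(c) Put $\gamma=H_j-(b_j)_+\ge0$ and $\bar\Lambda=\max\{1,\Lambda_j\}$. By Lemma C.1, $\gamma\le H_j/\bar\Lambda$ and $\gamma\le mt(1-t)/H_j$. The first inequality gives $M(t):=\int_u^t\gamma\,d\ell\le1+\log\bar\Lambda(t)$. Their product gives $\gamma\sqrt{\bar\Lambda}\le\sqrt{mt(1-t)}$. Therefore

$$\delta=\int_u^{U_j}\sqrt{mt(1-t)}\,d\ell\ge\int_u^{U_j}\sqrt{\bar\Lambda}\,dM(t)\ge\int_0^M\max\{1,e^{(y-1)/2}\}\,dy.$$

The last integral is at least $M$, and it equals $2e^{(M-1)/2}-1$ when $M\ge1$. $\square$

### D.3 The Gaussian boundary

Put $\lambda(t)=\phi(\Phi^{-1}(t))/(1-t)$ and $\Gamma=\eta_v\lambda_v/(h_u\lambda_u)$. For $s>-6.9$, put $q=s/(1+s/6.9)$.

**Lemma D.3.** *We have $\Gamma\ge\kappa$. If $u\ge U_0$ and $s>-6.9$, then $\omega\ge\Gamma q$. If $s\ge0$, then $\omega\ge1.68\,\delta$.*

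*Proof.* We use two properties of the normal distribution:

(i) $\lambda/\tau$ is nonincreasing.

(ii) $\lambda/\sqrt o$ is symmetric about $t=1/2$ and nondecreasing on $(0,1/2]$.

To verify them, regard $\lambda$ as a function of $z=\Phi^{-1}(t)$. Then $1/\lambda=\int_0^\infty e^{-zy-y^2/2}dy$ is log-convex. So $\lambda$ and its integral $\tau$ are log-concave, which is (i). Also $\lambda^2/o=\phi^2/(\Phi(1-\Phi))$ has logarithmic derivative $-2z+\lambda(z)-\lambda(-z)$. This is positive for $z<0$, because $1-\lambda'$ is the variance of a truncated normal variable. This proves (ii).

Since $u\le v\le1-u$, property (ii) and (1) give

$$\frac\Gamma\kappa=\frac{\zeta_v}{\zeta_u}\cdot\frac{\lambda_v/\sqrt{o_v}}{\lambda_u/\sqrt{o_u}}\ge1.$$

By (i), $\Phi^{-1}$ is convex in $\log\tau$, with slope $\tau/\lambda$. Put $\beta=\tau_u\lambda_v/(\tau_v\lambda_u)\in(0,1]$. Applying the tangents at $u$ and $v$ to the inequality defining $D$,

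$$\tau_k/\tau_v\le(\tau_u/\tau_j)^\beta\le1-\beta(1-\tau_u/\tau_j).$$

With (2), this proves the second claim:

$$\omega=\eta_v(e^{\tau_v-\tau_k}-1)\ge\eta_v(\tau_v-\tau_k)\ge\frac{\Gamma s}{1+s/(h_u\tau_u)}\ge\Gamma q.$$

Now let $s\ge0$, so that $u\le U_j\le U_k<v$, and put $\epsilon=\vartheta_j-\vartheta_u$. We claim that $\vartheta_v-\vartheta_k\ge\epsilon$. Otherwise, every $0\le y\le\vartheta_v-\vartheta_k$ satisfies

$$\vartheta_u+y\le\vartheta_v-y\le\pi/2-(\vartheta_u+y).$$

By (ii), the slope $d\Phi^{-1}/d\vartheta=2\sqrt o/\lambda$ is then no larger at $\vartheta_v-y$ than at $\vartheta_u+y$. Integration gives $\Phi^{-1}(v)-\Phi^{-1}(U_k)\le\Phi^{-1}(U_j)-\Phi^{-1}(u)$, contradicting $(j,k)\in D$.

The claim and $\vartheta_k\ge\epsilon$ give $\epsilon\le\vartheta_v/2$. By concavity of $\sin2\vartheta$ on $[0,\pi/2]$,

$$v-U_k\ge\int_{\vartheta_v-\epsilon}^{\vartheta_v}\sin2\vartheta\,d\vartheta\ge\tfrac34\epsilon\sin2\vartheta_v=\tfrac32\epsilon\sqrt{v(1-v)}.$$

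Hence $\omega\ge\frac34\zeta_v\delta\ge1.68\,\delta$. $\square$

### D.4 Verification of (4)

**Case 0: $u<U_0$.** Take $g=0$. Here $s>0$, so $Y\ge f_{3.6}(1.68\delta)$. This concave function of $\delta$ vanishes at $0$ and exceeds $1.37$ at $1$. For $\delta\ge1$, its derivative is at least $3.6/(2.15+\delta)\ge2/(1+\delta)$. Lemma D.2(c) now gives $Y\ge M$, which is (4).

From now on let $u\ge U_0$, and take $g=\Gamma+\kappa-1$. Since $\Gamma\ge\kappa\in[0.855,1]$,

$$0.71\le g\le\Gamma\le1.21g.$$

**Case 1: $s\le0$.** Put $r=-s$ and $y=g(e^r-1)$. Inequality (4) reads $e^{Y-M}\ge1-y$, so we may assume $y<1$. Then $r<\log(1+1/0.71)<0.88$. Put

$$z=\frac{\Gamma r}{1-r/6.9}\le\Gamma\left(r+\frac{r^2}6\right)\le1.21y.$$

Lemma D.3 gives $\omega\ge-z$, so Lemma D.1 gives $Y\ge f_{1.5}(-z)$. By Lemma D.2(a),

$$z+M\le gr+0.37\,\Gamma r^2\le g(r+r^2/2)\le y.$$

Since $1.21^i\le1.5^{i-1}$ for $i\ge2$,

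$$M-Y\le M+z+\sum_{i\ge2}\frac{z^i}{i\,1.5^{i-1}}\le\sum_{i\ge1}\frac{y^i}i=-\log(1-y).$$

In the remaining cases $s>0$. Then $k\ge j\ge1$, and with $f=f_{6.5}$ we have $Y\ge f(\omega)\ge f(\Gamma q)$.

**Case 2: $0<s\le1.2$.** Put $E=1-e^{-s}$, and note that $E\le s/(1+s/2)\le q$. By Lemma D.2(a), it suffices to prove

$$f(\Gamma q)-\log(1+gE)\ge(1-\kappa)s+0.15\kappa s^2.$$

The derivative of the left side in $\Gamma$ is $(1/q+\Gamma/6.5)^{-1}-(1/E+g)^{-1}\ge0$. We may therefore take $\Gamma=\kappa$ and $g=2\kappa-1$. Using $f(z)\ge z-z^2/13$ and $s-s^2/6.9\le q\le s$, it remains to show

$$0.295\kappa+\frac{\kappa^2}{13}\le\frac{\Psi(s)}{s^2},\qquad\Psi(s)=gs-\log\big(1+g(1-e^{-s})\big).$$

We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''=y(1+y)$, where $y=g/((1+g)e^s-g)$ is decreasing. So $\Psi(s)/s^2$ is decreasing, and we may take $s=1.2$. At $\kappa=0.855$, the left side is below $0.309$ and the right side is above $0.311$. On $[0.855,1]$, their derivatives in $\kappa$ are below $0.45$ and above $0.69$, respectively.

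In the last two cases we prove $Y-\log(1+\Gamma)\ge M$. This implies (4) because $g\le\Gamma$. Put $s_*=6.9(1-e^{-3/2})$, at which $q>3$.

**Case 3: $s>1.2$ and $M\le1.5$.** Since $q>1$, the function $f(\Gamma q)-\log(1+\Gamma)$ increases in $\Gamma$. It is therefore at least

$$\Theta(s)=f(0.855q)-\log1.855,$$

which is increasing and concave in $s$. We have

$$\Theta(1.2)>0.2>-\log(1-1.2/6.9),\qquad\Theta(s_*)>1.55>-\log(1-s_*/6.9).$$

So $\Theta$ dominates the convex bound of Lemma D.2(b) on $[1.2,s_*]$. For $s\ge s_*$, we have $\Theta(s)>1.5\ge M$.

**Case 4: $s>1.2$ and $M>1.5$.** Lemma D.2(b) and (c) give $s>s_*$ and $\delta>1.5$. In particular, $\Gamma\le\omega/q\le\omega/3$. The function $f(\omega)-\log(1+\omega/3)$ is increasing, so

$$Y-\log(1+\Gamma)-M\ge f(1.68\delta)-\log(1+0.56\delta)-1-2\log\frac{1+\delta}2.$$

At $\delta=1.5$, the right side exceeds $0.07$. For $\delta\ge1.5$, its derivative is at least $6.5/(3.87+\delta)-3/(1+\delta)>0$.

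This proves (4) in all cases, and with it Proposition 2.6. $\square$
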